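# Substitutable Servers: How Far Beyond Time-Sharing Can Allocation Remain Strategy-Proof, Efficient and Fair?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Per-Server Dominant-Share Fairness (PS-DSF) is strategy-proof, is Pareto optimal and provides sharing incentive when heterogeneous servers are time-shared. It loses the first two properties when servers are partitioned. We determine which ways of sharing a server allow *any* mechanism to have all three. In our model each server has a known convex set of feasible shares, and users privately know their eligible servers and task rates. A user's tasks run at a common multiple of their declared speed, and tasks that a server cannot sustain are lost.

Call a server *substitutable* if the support function of its set of feasible shares is submodular. For $N$ users and a cluster that includes at least $N$ time-shared servers, the three properties are attainable for all user weights if and only if every server is substitutable. For polytopes, the same criterion applies to each fixed choice of weights. When it is met, proportional fairness is even group strategy-proof. We also prove that on time-shared servers PS-DSF is the *only* mechanism with the three properties. If users own arbitrary positive fractions of the time-shared servers, the only such mechanism is the competitive (Walrasian) one.

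## I. Introduction

The operator of a shared cluster usually wants three guarantees. The allocation should be efficient (Pareto optimality). Every user should do as well as under a static split of the machines (sharing incentive). No user should profit from a false request (strategy-proofness). Dominant Resource Fairness (DRF) provides all three for a single pool of resources [3]. Real clusters consist of dissimilar servers, and often only the user knows where its tasks can run.

Khamse-Ashari, Lambadaris, Kesidis, Urgaonkar and Zhao introduced PS-DSF for this setting [1]. Their guarantees depend on how a server is shared. If users take turns on it, all three properties hold. If its resources are partitioned among concurrent users, Pareto optimality and strategy-proofness fail. Their later work recovers Pareto optimality and sets strategy-proofness aside [2].

This leaves two questions. Does the failure belong to PS-DSF, or to the servers? And where PS-DSF succeeds, does the operator have any alternative? We answer both in the setting suggested in [1, Section IV], where the rate of a server may vary freely from user to user. We take the set of feasible shares of each server to be known. As in [1], users are allocated tasks, so a task placed on a server that cannot run it has no value.

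**Our Contributions:**

- *An exact boundary.* If every server is substitutable, proportional fairness has the three properties and resists coalitions (Theorem 1). If one server is not, and the cluster has $N$ time-shared servers, then for some weights no mechanism has them. When that server's feasible set is a polytope, this holds for all weights (Theorem 2).
- *Uniqueness.* On time-shared servers, every mechanism with the three properties returns a PS-DSF allocation on every input (Theorem 3). We assume no symmetry, continuity or non-bossiness.
- *The reach of PS-DSF.* In a cluster with a time-shared server, PS-DSF keeps the three properties exactly when the feasible dominant shares of every server form a polymatroid (Theorem 4).

For example, a partitioned CPU and memory server with known demand vectors is substitutable exactly when one resource is dominant for everybody or there are at most two task shapes (Corollary 1).

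Section II gives the model and discusses earlier work. Section III states the main results and a distributed implementation. Section IV treats users who own parts of the cluster, Section V gives a numerical example, and Section VI concludes. The proofs are in the appendix.

## II. Background and Model

There are $K$ servers and $N\ge2$ users, with weights $\phi_n>0$ that sum to one. User $n$ has a private *rate vector* $\gamma_n\in\mathbb R_+^K\setminus\{0\}$. Here $\gamma_{n,i}$ is the number of tasks it runs when it has server $i$ to itself. The server is *eligible* for the user if $\gamma_{n,i}>0$.

Server $i$ has a known *sharing region* $Q_i\subseteq[0,1]^N$. This set is compact, convex and down-closed, and it contains every unit vector $e_n$. An *allocation* chooses $y_i=(y_{n,i})_n\in Q_i$ for each server, and gives user $n$
$$x_n=\sum_i\gamma_{n,i}\,y_{n,i}$$
tasks. The two feasibility conditions of [1] are special cases.

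- A *time-shared* server has $Q_i=\{y\ge0:\sum_ny_n\le1\}$.
- A *partitioned* server with capacities $c_r>0$ has $Q_i=\{y\ge0:\sum_ny_n\hat d_{n,r}\le1\ \forall r\}$. Here $d_n$ is the per-task demand vector, and the *shape* $\hat d_n$ is the vector $(d_{n,r}/c_r)_r$ scaled to have largest entry one. Thus $y_n$ is a dominant share.

For a partitioned server, knowing $Q_i$ amounts to fixing the shapes in advance. For a time-shared server it is no restriction.

### A. Sharing Properties and PS-DSF

A *mechanism* assigns an allocation to every profile of declared rate vectors. It is *Pareto optimal* (PO) if no other allocation raises some $x_n$ without lowering another. It provides *sharing incentive* (SI) if $x_n\ge\phi_n\sum_i\gamma_{n,i}$ for all $n$.

Suppose user $n$ declares $\gamma'_n$ and the mechanism returns $y'$. The user may run its tasks at any common multiple $\theta>0$ of their declared speed, and it loses those that their server cannot sustain. It therefore completes
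$$u_n=\sum_{i:\ \theta\gamma'_{n,i}\le\gamma_{n,i}}\theta\,\gamma'_{n,i}\,y'_{n,i}\tag{1}$$
tasks. On time-shared servers this covers the lies considered in [1]. A false demand vector $d'_n$ corresponds to $\theta=\min_rd'_{n,r}/d_{n,r}$, and then $\theta\gamma'_{n,i}\le\gamma_{n,i}$ on every truly eligible server.

**Definition 1.** A mechanism is *strategy-proof* (SP) if $u_n$ never exceeds what user $n$ obtains by reporting truthfully. It is *group strategy-proof* if no coalition can lie so that one member gains and none loses. It is *placement-proof* if the SP condition holds for $\theta=1$ and all reports that agree with $\gamma_n$ wherever both vectors are positive.

Placement-proofness is the weakest of the three. It covers only hiding eligible servers and claiming ineligible ones, at any declared rate. Our impossibility and uniqueness results assume only this form.

The *virtual dominant share* of user $n$ at an eligible server $i$ is $s_{n,i}=x_n/\gamma_{n,i}$. We write the definition of [1] server by server.

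**Definition 2.** An allocation satisfies *PS-DSF* if the following holds for every server $i$ and eligible user $n$. There is no $z\in Q_i$ with $z_n>y_{n,i}$ such that $z_m\ge y_{m,i}$ for all eligible $m$ with $s_{m,i}/\phi_m\le s_{n,i}/\phi_n$.

### B. Challenges with Existing Mechanisms

The three properties were known to be attainable for one server [3], for one resource type [4], [8], without placement constraints [5], and under time-sharing [1]. They do not single out DRF on one partitioned server [14]. Mechanisms for heterogeneous GPUs currently choose between strategy-proofness and sharing incentive [7]. The mechanism of [13] is truthful in great generality, but it discards resources.

Task Share Fairness (TSF) [6] is sometimes listed as having all three properties, but for fixed weights it fails SI as defined above. Take servers with capacities $(1,1)$ and $(3,0)$, and two equally weighted users with demands $(1,0)$ and $(1,1)$, both confined to the first server. Without placement constraints they could run $4$ tasks and $1$ task. TSF therefore gives the second user $1/5$ of a task, whereas SI requires $1/2$.

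If users receive raw resources that they may use as they like, strategy-proofness conflicts with efficient and fair allocation, even for linear utilities [10], [11]. Equation (1) is a form of partial verification in the sense of [12], and this is what makes positive results possible.

The closest result to Theorem 3 is due to Bogomolnaia, Moulin, Sandomirskiy and Yanovskaia [9, Proposition 3]. They characterize the competitive rule by efficiency, a fair-share guarantee and *independence of lost bids*. We borrow their device of raising losing bids toward the price, which they trace to Hurwicz and Gevers. Their axiom preserves the entire allocation when a losing bid is lowered. Strategy-proofness says nothing about what happens to the other users, so a different argument is needed (Lemma 2).

Theorem 2 is a maximal-domain theorem in the spirit of Gul and Stacchetti [15]. Polyhedra with submodular support functions were studied in [16]. Related substitutes conditions appear in the analysis of proportional fairness for markets [17] and for scheduling [18], [19]. To our knowledge, none has been shown to characterize the existence of a strategy-proof mechanism with PO and SI.

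## III. Substitutable Servers

For a vector of *bids* $b\in\mathbb R_+^N$, let $h_i(b)=\max_{y\in Q_i}b\cdot y$, and let $Y_i(b)$ be the set of maximizers. The symbols $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

**Definition 3.** Server $i$ is *substitutable* if
$$h_i(b\vee b')+h_i(b\wedge b')\le h_i(b)+h_i(b')\qquad\text{for all }b,b'\in\mathbb R_+^N.$$

Informally, raising one user's bid never raises another user's share.

A *polymatroid* is a region $\{y\ge0:\sum_{n\in S}y_n\le f(S)\ \forall S\}$ with $f$ monotone and submodular and $f(\emptyset)=0$. By the greedy algorithm [23], its support function is
$$h(b)=\int_0^\infty f(\{n:b_n\ge\tau\})\,d\tau,\tag{2}$$
so it is substitutable. Time-shared servers are polymatroids. So are servers with $k$ slots of which each user can occupy one. Substitutability survives a rescaling of coordinates, so it also holds for the normalized capacity region of a Gaussian multiple-access channel.

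**Definition 4.** An allocation is *proportionally fair* (PF) if it maximizes $\sum_n\phi_n\log x_n$.

The PF task counts are positive and unique. For any allocation with $x>0$, define multipliers, bids and prices by
$$\lambda_n=\phi_n/x_n,\qquad b_{n,i}=\lambda_n\gamma_{n,i},\qquad p_i=h_i(b_i),\tag{3}$$
where $b_i=(b_{n,i})_n$. By the first-order condition, the allocation is PF if and only if $y_i\in Y_i(b_i)$ for every $i$. In that case $\sum_ip_i=\sum_n\lambda_nx_n=1$. The bid $b_{n,i}$ is the reciprocal of the weighted virtual dominant share.

### A. An Example

SI appears to leave a mechanism much freedom. This example shows how false claims remove it. Take three equally weighted users and two time-shared servers. Users 1 and 2 can use only server $A$, user 3 can use only server $Z$, and all rates are one. SI promises user 1 only $1/3$ of $A$. We show that placement-proofness and PO raise this to $1/2$.

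Let user 1 claim $Z$ at rate $1/2$. SI now promises it $1/2$ of a task, which the mechanism might try to supply partly from $Z$.

Let user 3 respond by claiming $A$ at rate $2-\epsilon$, so that it is promised $1-\epsilon/3$. If user 1 held part of $Z$ while user 3 held part of $A$, a swap would be a Pareto improvement. So either user 3 holds all of $Z$, or its promise is met from $Z$ alone. In both cases it holds at least $1-\epsilon/3$ of $Z$.

This holds for every small $\epsilon>0$, so user 3 must receive all of $Z$ even when it does not respond. The promise to the lying user 1 is then met from $A$. Hence a truthful user 1 must also receive half of $A$.

### B. The Properties Attainable on a Cluster

**Theorem 1.** *Suppose that every server is substitutable. For all weights, every mechanism that selects PF allocations is PO, provides SI and is group strategy-proof.*

**Theorem 2.** *Suppose that the cluster contains at least $N$ time-shared servers and a server $B$ that is not substitutable. Then for some weights no mechanism is placement-proof, PO and SI. If $Q_B$ is a polytope, this holds for all weights.*

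Together these theorems give the characterization stated in the abstract. Some assumption about the rest of the cluster is needed in Theorem 2. With a single server, any fixed maximal point $y\ge\phi$ of its region has all three properties.

**Corollary 1.** *A partitioned server with two resources and known shapes is substitutable if and only if one resource is dominant for all users or there are at most two distinct shapes. Hence, for any weights, a cluster made of such servers and at least $N$ time-shared servers admits an SP, PO and SI mechanism if and only if each partitioned server meets this condition.*

**Theorem 3.** *Suppose that every server is time-shared, and fix any weights. A mechanism is placement-proof, PO and SI if and only if it returns a PS-DSF allocation at every profile. Every such mechanism is group strategy-proof.*

In particular, envy-freeness and bottleneck fairness, which [1] establishes for PS-DSF, follow from the other three properties on time-shared servers.

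**Theorem 4.** *Fix any weights. If every $Q_i$ is a polymatroid, the PS-DSF allocations are exactly the PF allocations. If the cluster contains a time-shared server and a server whose region is not a polymatroid, there is a profile at which no PS-DSF allocation is PO.*

For time-shared servers the first statement is known [2, Theorem 5]. Table I summarizes the results.

*Table I. Clusters with polytope regions and at least $N$ time-shared servers, for any weights.*

| Servers | Mechanisms with SP, PO and SI |
|---|---|
| All time-shared | PS-DSF and no other |
| All polymatroids | Include PS-DSF |
| All substitutable, not all polymatroids | Include PF, but not PS-DSF |
| Not all substitutable | None |

### C. Distributed Implementation

An attraction of PS-DSF is that a server needs only its own data and the totals $x_n$. PF shares this feature. Let an *update* of server $i$ maximize $F=\sum_n\phi_n\log x_n$ over $y_i\in Q_i$, with the other servers fixed. This is the case $\alpha=1$ of the per-server problem in [2]. On a polymatroid it enforces Definition 2 at that server.

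**Proposition 1.** *For arbitrary sharing regions, start from $y_{n,i}=\phi_n$ and update an independent, uniformly random server at each step. Let $0<\epsilon\le1$. After at least $(6K/\epsilon)\log(2\log N/\epsilon)$ steps, the expected value of $F$ is within $\epsilon$ of its maximum.*

The average number of updates per server does not depend on $K$ or on the rates. The proof adapts the block-coordinate analysis of [21]. Our incentive guarantees concern the optimum, not the intermediate allocations.

## IV. Extensions

In a federated cluster, users contribute different machines. Let user $n$ own a fraction $\omega_{n,i}$ of server $i$, where $\sum_n\omega_{n,i}=1$. SI now means $x_n\ge\sum_i\omega_{n,i}\gamma_{n,i}$.

An allocation is *competitive* if there is $\lambda>0$ such that, with $b_{n,i}=\lambda_n\gamma_{n,i}$ and $p_i=h_i(b_i)$,
$$y_i\in Y_i(b_i)\ \ \forall i,\qquad\lambda_nx_n=\sum_i\omega_{n,i}\,p_i\ \ \forall n.\tag{4}$$
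For $\omega_{n,i}=\phi_n$ this is PF. On time-shared servers it is Walrasian equilibrium in a linear exchange economy.

**Theorem 5.** *Suppose that every server is substitutable.*

*(a) If all $\omega_{n,i}>0$, competitive allocations exist, and every mechanism that selects them is SP, PO and SI.*

*(b) If in addition every server is time-shared, every placement-proof, PO and SI mechanism selects competitive allocations.*

*(c) If all regions are polytopes, an SP, PO and SI mechanism exists even when some $\omega_{n,i}$ are zero.*

Parts (a) and (b) are a divisible counterpart of Ma's theorem, which characterizes the core of a housing market by strategy-proofness, efficiency and individual rationality [20].

## V. Numerical Example

We illustrate the manipulation behind Theorem 2. Three equally weighted users share a partitioned server $B$, each at rate $5$. Their shapes are $(1,0)$, $(0,1)$ and $(1,1)$, so an efficient allocation of $B$ has the form $(z,z,1-z)$. User 1 also has a private time-shared server of rate $11$, and user 2 has one of rate $5$.

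Under truthful reports, PF chooses $z=1/5$ and $x=(12,6,4)$. The bids on $B$ balance, since $5/12+5/6=5/4$.

Now let user 1 claim the server of user 2 at rate $25$. PF gives user 1 a fraction $29/75$ of that server and chooses $z=4/15$. The declared task counts are $(22,\,22/5,\,11/3)$. The bids on $B$ again balance, since $5/22+25/22=15/11$, and the two bids on the contested server are equal.

User 1 discards the tasks it cannot run and completes $11+4/3>12$ tasks. It has made user 2 poorer, and the mechanism cannot compensate user 2 efficiently on $B$ without also serving user 1.

## VI. Conclusion

For known sharing regions and enough time-shared servers, substitutability decides whether strategy-proofness, Pareto optimality and sharing incentive can be guaranteed together for all weights. Under pure time-sharing, these properties force PS-DSF. Our impossibility and uniqueness proofs let a user choose the rate at which it claims a server. We leave open the case in which all rates are public and only eligibility is private, as well as clusters with few time-shared servers.

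## Appendix

We use the following standard facts.

- A support function $h$ is convex, Lipschitz and positively homogeneous. It is differentiable at $b$ exactly when $Y(b)$ is a single point, which is then the gradient. This holds for almost every $b$.
- The correspondence $Y$ is upper semicontinuous.
- A function on $\mathbb R_+^N$ is submodular if and only if it has decreasing differences in every pair of coordinates [22].

For a set $S$ of users, $b_S\cdot y$ means $\sum_{n\in S}b_ny_n$.

**Lemma 1.** *On a substitutable server, let $y\in Y(b)$ and $y'\in Y(b')$. Let $L=\{n:b'_n\le b_n\}$, and let $H$ be its complement. Then*
$$b_L\cdot y'\le b_L\cdot y\qquad\text{and}\qquad b'_H\cdot y\le b'_H\cdot y'.$$

*Proof.* Choose $\kappa\in(0,1)$ with $\kappa b'_H\ge b_H$. In each line below, the first inequality uses the optimality of $y'$ or $y$, and the second uses submodularity:
$$(1-\kappa)\,b'_H\cdot y'\ \ge\ h(b'_L,b'_H)-h(b'_L,\kappa b'_H)\ \ge\ h(b_L,b'_H)-h(b_L,\kappa b'_H),$$
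$$(1-\kappa)\,b_L\cdot y\ \ge\ h(b_L,b_H)-h(\kappa b_L,b_H)\ \ge\ h(b_L,\kappa b'_H)-h(\kappa b_L,\kappa b'_H).$$
Adding the lines and using homogeneity gives
$$b_L\cdot y+b'_H\cdot y'\ge h(b_L,b'_H).$$
The right side is at least $b_L\cdot y'+b'_H\cdot y'$, and also at least $b_L\cdot y+b'_H\cdot y$. These bounds give the two claims. ∎

**Proof of Theorem 1.** PO is immediate. Since $e_n\in Q_i$, we have $p_i\ge\lambda_n\gamma_{n,i}$. Summing over $i$ gives $1\ge(\phi_n/x_n)\sum_i\gamma_{n,i}$, which is SI.

Let a coalition $C$ lie, and mark the resulting quantities with primes. Rescaling a user's report does not change the set of PF allocations, so we may take $\theta=1$ for everyone. Then $u_n\le x'_n$, with equality for truthful users.

Suppose that no member of $C$ loses, and put $S=\{n:u_n\ge x_n\}\supseteq C$. For $n\in S$ we have $\lambda'_n\le\lambda_n$. A user $n\notin S$ is truthful and has $\lambda'_n>\lambda_n$.

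Fix a server $i$ and let $L=\{n:b'_{n,i}\le b_{n,i}\}$. This set contains every $n\in S$ with $\gamma'_{n,i}\le\gamma_{n,i}$, and every $n\in L\setminus S$ has $b_{n,i}=0$. By Lemma 1,
$$\sum_{n\in S:\ \gamma'_{n,i}\le\gamma_{n,i}}\lambda_n\gamma'_{n,i}y'_{n,i}\ \le\ \sum_{n\in L}b_{n,i}y'_{n,i}\ \le\ \sum_{n\in L}b_{n,i}y_{n,i}\ \le\ \sum_{n\in S}b_{n,i}y_{n,i}.$$
Summing over servers gives $\sum_{n\in S}\lambda_nu_n\le\sum_{n\in S}\lambda_nx_n$. Hence $u_n=x_n$ on $S$, and nobody gains. ∎

The next lemma underlies Theorems 2, 3 and 5(b). We state it with ownership fractions $\omega_{n,i}>0$. For Section III, take $\omega_{n,i}=\phi_n$, so that $\beta_n=\phi_n$ below.

**Lemma 2.** *Fix a profile $\gamma$ and a set $\mathcal T$ of time-shared servers. Suppose that $(y^*,\lambda,p)$ satisfies (4) for the subcluster $\mathcal T$, with all $p_i>0$ and $\sum_{i\in\mathcal T}p_i=1$. Put*
$$\beta_n=\sum_{i\in\mathcal T}\omega_{n,i}p_i,\qquad\sigma=\max_n\ \lambda_n\sum_{i\notin\mathcal T}\gamma_{n,i}.$$
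*Then at $\gamma$, every placement-proof, PO and SI mechanism for the whole cluster satisfies*
$$\lambda_nx_n\ge\beta_n-2(N+1)^N\sigma\qquad\text{for all }n.$$

*Proof.* Call a pair $(n,i)$ with $i\in\mathcal T$ *tight* if $\lambda_n\gamma_{n,i}=p_i$, and *slack* otherwise. The allocation $y^*$ uses each server of $\mathcal T$ fully, uses only tight pairs, and satisfies $\sum_ip_iy^*_{n,i}=\beta_n>0$. In particular, every user has a tight pair.

Fix $\epsilon\in(0,1)$. Define two reports for user $n$ that differ from $\gamma_n$ only on its slack pairs. On those pairs,
$$\hat\gamma_{n,i}=0,\qquad\tilde\gamma_{n,i}=(1-\epsilon)\,p_i/\lambda_n.$$
For a set $A$ of users, let $\gamma^A$ be the profile in which members of $A$ report $\gamma_n$ and all others report $\tilde\gamma_n$. For $i\in\mathcal T$ we have $\lambda_n\gamma^A_{n,i}\le p_i$, with equality exactly on the tight pairs. For the allocation $y$ chosen at $\gamma^A$, define
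$$V_n(A)=\sum_{i\in\mathcal T}p_iy_{n,i},\qquad W_n(A)=\sum_{i:\ (n,i)\text{ tight}}p_iy_{n,i}.$$

*Step 1. If $\delta\ge0$ and $V_m(A)\ge\beta_m-\delta$ for all $m$, then $W_n(A)\ge\beta_n-(N+1)\delta$ for all $n$.*

Build a flow between the users and the servers of $\mathcal T$. If $y_{n,i}>y^*_{n,i}$, send $p_i(y_{n,i}-y^*_{n,i})$ along an arc $n\to i$. If $y_{n,i}<y^*_{n,i}$, send $p_i(y^*_{n,i}-y_{n,i})$ along an arc $i\to n$. Arcs of the second kind are tight.

The net outflow is nonnegative at each server, and equals $V_m(A)-\beta_m\ge-\delta$ at user $m$. The flow therefore decomposes into simple cycles and simple paths, with the paths carrying at most $N\delta$ in total.

Suppose that a cycle of value $t>0$ contains a slack arc. For each of its arcs $n\to i$, lower $y_{n,i}$ by $t/p_i$. For each of its arcs $i\to n$, raise $y_{n,i}$ by $t/p_i$. The result is feasible. Each user on the cycle gains exactly $t/\lambda_n$ tasks and loses at most $t/\lambda_n$, and the user on the slack arc loses strictly less. This contradicts PO.

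So only paths use slack arcs. The slack arcs leaving $n$ carry $V_n(A)-W_n(A)$, and each path leaves $n$ at most once. Hence $V_n(A)-W_n(A)\le N\delta$, which proves Step 1.

*Step 2. Put $\delta_0=\epsilon$ and $\delta_{k+1}=(N+1)(\delta_k+\sigma)$. Then $\lambda_nx_n(\gamma^A)\ge\beta_n-\delta_{|A|}$ for all $A$ and $n$.*

We use induction on $|A|$. If $n\notin A$, SI gives $\lambda_nx_n(\gamma^A)\ge(1-\epsilon)\beta_n\ge\beta_n-\epsilon$. This also settles the case $A=\emptyset$.

Let $n\in A$ and $A'=A\setminus\{n\}$. By induction, every user $m$ satisfies
$$V_m(A')\ge\lambda_mx_m(\gamma^{A'})-\sigma\ge\beta_m-\delta_{|A'|}-\sigma.$$
Step 1 then gives $W_n(A')\ge\beta_n-\delta_{|A|}$.

A user with rates $\gamma_n$ can report $\hat\gamma_n$ by hiding servers. A user with rates $\hat\gamma_n$ can report $\tilde\gamma_n$ by claiming servers, and it keeps its tasks on the tight pairs. Two applications of placement-proofness give
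$$\lambda_nx_n(\gamma^A)\ \ge\ \lambda_nx_n(\hat\gamma_n,\gamma^A_{-n})\ \ge\ W_n(A').$$
This proves Step 2.

Finally, $\delta_N\le(N+1)^N(\epsilon+2\sigma)$. Take $A$ to be the set of all users and let $\epsilon\to0$. ∎

**Proof of Theorem 2.** Write $h$ and $Y$ for $h_B$ and $Y_B$, and label $N$ of the time-shared servers $1,\dots,N$. Call $a>0$ *regular* if $Y(a)$ is a single point $y(a)$. Write $\mu\circ a$ for the coordinatewise product, and let
$$C_n=\Big\{\mu>0:\ \sum_k\phi_k\mu_k=1,\ \ \mu_k>1\text{ for all }k\ne n\Big\}.$$

*Step 1. If a placement-proof, PO and SI mechanism exists for the weights $\phi$, then*
$$\min_{z\in Y(\mu\circ a)}z_n\le y_n(a)\qquad\text{for all regular }a,\text{ all }n,\text{ and all }\mu\in C_n.\tag{5}$$

Fix a regular $a$. For $\rho>0$, consider the true profile in which user $k$ has rate $\phi_k$ on server $k$, rate $\rho a_k$ on $B$, and rate zero elsewhere. Let $y^\rho\in Q_B$ be the mechanism's allocation of $B$.

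Fix $n$ and $\mu\in C_n$. Let user $n$ claim each server $k\ne n$ at rate $\mu_k\phi_k/\mu_n$. For this profile, the subcluster $\{1,\dots,N\}$ satisfies (4) with $\lambda=\mu$ and $p_k=\mu_k\phi_k$. Each user $k\neq n$ holds $1/\mu_k$ of its own server, and user $n$ holds everything else.

Let $y'$ be the mechanism's output at this profile. Lemma 2 gives $\mu_kx'_k\ge\phi_k-O(\rho)$ for every $k$. For $k\neq n$ this means $y'_{k,k}\ge1/\mu_k-O(\rho)$, and so $y'_{n,k}\le1-1/\mu_k+O(\rho)$. For user $n$ it means
$$\sum_kp_ky'_{n,k}\ \ge\ \phi_n-O(\rho)\ =\ p_n+\sum_{k\ne n}p_k(1-1/\mu_k)-O(\rho).$$
Together these bounds give $y'_{n,k}=1-1/\mu_k+O(\rho)$ for $k\ne n$. So for small $\rho$, users $k$ and $n$ both hold a positive share of server $k$, for every $k\ne n$.

It follows that $y'_B\in Y(\mu\circ a)$. Otherwise, a small move of $y'_B$ within $Q_B$ would increase $\sum_k\mu_kx'_k$. We could then restore each $x'_k$ with $k\ne n$ by shifting time on server $k$ between users $k$ and $n$. These shifts preserve $\sum_k\mu_kx'_k$, so $x'_n$ would end up larger, contradicting PO.

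PO also gives user $n$ all of server $n$. The lie therefore yields $\phi_n+\rho a_ny'_{n,B}$ tasks, while the truth yields at most $\phi_n+\rho a_ny^\rho_n$. By placement-proofness, for all small $\rho$,
$$y^\rho_n\ge\min_{z\in Y(\mu\circ a)}z_n.$$

Let $\bar y\in Q_B$ be a limit point of $y^\rho$ as $\rho\to0$. It satisfies this inequality for every $n$ and every $\mu\in C_n$. Letting $\mu\to(1,\dots,1)$ within each $C_n$ gives $\bar y\ge y(a)$. Since $a>0$ and $y(a)$ maximizes $a\cdot y$, we get $\bar y=y(a)$. This proves (5).

*Step 2. There are users $n\ne m$ and regular points $a$ and $a'=a+te_m$, with $t>0$, such that $y_n(a')>y_n(a)$.*

Since $h$ is not submodular, there are $n\neq m$, $s,t>0$ and $b$ with
$$h(b+te_m+se_n)-h(b+te_m)>h(b+se_n)-h(b).$$
By continuity, this holds for all $b$ in some nonempty open set of positive vectors. By Fubini's theorem, we can choose such a $b$ for which $b+\tau e_n$ and $b+te_m+\tau e_n$ are regular for almost every $\tau\in[0,s]$. The two sides are then the integrals of $y_n(b+te_m+\tau e_n)$ and $y_n(b+\tau e_n)$ over $[0,s]$. A suitable $\tau$ gives the claim.

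*Step 3. General regions.*

By upper semicontinuity, $\min_{z\in Y(b)}z_n>y_n(a)$ for all $b$ near $a'$. Set $\mu_m=a'_m/a_m$. Fix $\mu_k>1$ sufficiently close to one for $k\ne n,m$, and let
$$\mu_n=1-\sum_{k\ne n}\phi_k(\mu_k-1)/\phi_n.$$
When $\phi_n$ is close enough to one, $\mu\in C_n$ and $\mu\circ a$ is near $a'$. So (5) fails for these weights.

*Step 4. Polytopes, with arbitrary weights.*

The regular points now form an open set on which $y(\cdot)$ is locally constant, so we may translate the segment $[a,a']$ slightly. The points $b$ with $\dim Y(b)\ge2$ lie in finitely many subspaces of codimension two. Those with $\dim Y(b)=1$ lie in finitely many hyperplanes. A generic translate misses the subspaces and meets the hyperplanes finitely often.

Hence there is a point $q$ of the segment at which $Y(q)$ is an edge $[y^-,y^+]$, the maximizer switches from $y^-$ to $y^+$, and $v=y^+-y^-$ has $v_n>0$. Here $v\cdot q=0$. Also $v_m>0$, because raising $b_m$ causes the switch. On an open neighbourhood $U$ of $q$ in the positive orthant, the unique maximizer is $y^+$ when $v\cdot b>0$ and $y^-$ when $v\cdot b<0$.

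Since $q>0$, some third user $l$ has $v_l<0$. We can therefore raise $q_m$ and $q_l$ slightly while keeping $q\in U$ and $v\cdot q=0$. So we may assume that $r_k=v_kq_k/\phi_k$ takes different values at $n$ and $m$. From here on we use only that $v_n,v_m>0$, so after exchanging names we may assume $r_m>r_n$.

For $\mu\in C_n$,
$$v\cdot(\mu\circ q)=\sum_{k\ne n}\phi_k(\mu_k-1)(r_k-r_n).$$
Take $\mu_m-1$ small, and take $\mu_k-1$ much smaller for $k\ne n,m$. Then $\mu\circ q\in U$ and $v\cdot(\mu\circ q)>0$. Both conditions persist if $q$ is replaced by a sufficiently close $q'\in U$ with $v\cdot q'<0$. The point $q'$ is regular, and
$$y_n(\mu\circ q')=y_n^+>y_n^-=y_n(q').$$
So (5) fails. ∎

**Proof of Corollary 1.** If one resource is dominant for everybody, the region is that of a time-shared server.

Next, every support function $h_2$ of two variables is submodular on $\mathbb R_+^2$. Indeed, if $b$ and $b'$ are incomparable, they are linearly independent. The vectors $b\vee b'$ and $b\wedge b'$ lie in the cone they generate and sum to $b+b'$. Sublinearity then gives the inequality.

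With two shapes, the users form two classes $A$ and $A^c$, and
$$h(b)=h_2\big(\max_{n\in A}b_n,\ \max_{n\notin A}b_n\big)$$
for a nondecreasing support function $h_2$. For two users in different classes, $h$ inherits decreasing differences from $h_2$. For two users in one class, $h$ has the form $\max\{g(b_n),g(b_m)\}$ with $g$ nondecreasing, which also has decreasing differences. So $h$ is submodular.

In the remaining case, let users 1 and 3 have the two extreme shapes, and let user 2 have a shape strictly between them. Set all other bids to zero. No resource is dominant for everybody, so $(1,1)$ is a strictly positive combination of $\hat d_1$ and $\hat d_3$.

For the bids $b^\circ_n=\hat d_{n,1}+\hat d_{n,2}$, the optimal shares of the three users are those that saturate both resources. They form a nondegenerate segment $[y^-,y^+]$, whose direction $v=y^+-y^-$ has $v_1,v_3>0>v_2$. For small $\epsilon>0$, put
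$$b^\pm=b^\circ\pm\epsilon\,(e_1/v_1-e_3/v_3).$$
Since $v\cdot b^\pm=0$, the point $y^-$ is optimal for both vectors. Therefore
$$h(b^+\vee b^-)+h(b^+\wedge b^-)\ \ge\ (b^+\vee b^-)\cdot y^++(b^+\wedge b^-)\cdot y^-\ =\ h(b^+)+h(b^-)+2\epsilon,$$
and the server is not substitutable. The second statement follows from Theorems 1 and 2. ∎

**Proof of Theorem 3.** By Theorem 4, whose proof below is independent of this one, the PS-DSF allocations are the PF allocations. Theorem 1 gives the "if" direction and group strategy-proofness.

Conversely, fix a profile and a PF allocation with task counts $x^*$. Let $\mathcal T$ be the set of servers with positive price. All rates outside $\mathcal T$ are zero, so Lemma 2 applies with $\sigma=0$ and gives $x\ge x^*$. The mechanism's allocation is therefore PF. ∎

**Proof of Theorem 4.** Every PS-DSF allocation has $x>0$. Indeed, if $x_n=0$, then $z=e_n$ violates Definition 2 at any server eligible for $n$. So the bids (3) are defined.

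We show that at a polymatroid server, Definition 2 is equivalent to $y_i\in Y_i(b_i)$. For $\tau>0$ let $S_\tau=\{n:b_{n,i}\ge\tau\}$. By (2), $y_i\in Y_i(b_i)$ if and only if
$$\sum_{n\in S_\tau}y_{n,i}=f(S_\tau)\qquad\text{for all }\tau>0.$$
If these equalities hold, a vector $z$ as in Definition 2 would violate the constraint for $S_\tau$ at $\tau=b_{n,i}$. If one fails, restrict $y_i$ to that $S_\tau$. All maximal feasible vectors supported on $S_\tau$ have sum $f(S_\tau)$ [23], so some coordinate in $S_\tau$ can be raised. This violates Definition 2, and the first statement follows.

For the second statement, let $Z$ be time-shared and let $B$ be another server. Suppose that every profile has a Pareto optimal PS-DSF allocation. Fix $a>0$ with distinct coordinates. Give user $n$ rate $1$ on $Z$, rate $\rho a_n<\phi_n/N$ on $B$, and rate zero elsewhere, and take such an allocation.

By the equivalence just proved, $Z$ is fully used, and only by users with the largest $\lambda_n$. One of them holds at least $1/N$ of $Z$, so $\lambda_n\le N$ for all $n$. Hence $x_n\ge\phi_n/N>\rho a_n$. Every user therefore holds part of $Z$, and all $\lambda_n$ are equal.

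Definition 2 now forces $y_B$ to be the lexicographic maximum of $Q_B$, with users ordered by decreasing $a_n$. PO forces $y_B\in Y_B(a)$, because a small gain in $\sum_nx_n$ on $B$ could be spread over all users through $Z$. So $h_B$ is linear on each cone of nonnegative vectors with a fixed coordinate order.

Following [24], put $f(S)=h_B(\mathbf 1_S)$. Linearity on these cones gives (2), and it also gives
$$f(S\cup T)+f(S\cap T)=h_B(\mathbf 1_S+\mathbf 1_T)\le f(S)+f(T).$$
Thus $f$ defines a polymatroid with the same support function on $\mathbb R_+^N$ as $Q_B$. Both sets are compact, convex and down-closed, so they coincide. ∎

**Proof of Proposition 1.** Let $y^*$ be PF, and let $G=\sum_n\phi_n\log(x_n^*/x_n)$ be the current gap. Initially $x_n\ge\phi_nx_n^*$, so $G\le\log N$. Put
$$P_{n,i}=\gamma_{n,i}y^*_{n,i}/x_n,\qquad R_{n,i}=\gamma_{n,i}y_{n,i}/x_n,\qquad\xi=\epsilon/6,\qquad\eta=\xi/(1-\xi).$$
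An update of server $i$ gains at least as much as a move to $(1-\eta)y_i+\eta y_i^*$, which gains $\sum_n\phi_n\log(1+\eta P_{n,i}-\eta R_{n,i})$. Since $\sum_iR_{n,i}=1$,
$$\prod_i(1+\eta P_{n,i}-\eta R_{n,i})\ \ge\ \prod_i(1+\eta P_{n,i})(1-\eta R_{n,i})\ \ge\ \Big(1+\eta\frac{x_n^*}{x_n}\Big)(1-\eta)\ \ge\ (1-\eta^2)\Big(\frac{x^*_n}{x_n}\Big)^{\xi}.$$
The last step is the weighted AM–GM inequality. Also $-\log(1-\eta^2)\le\xi^2/(1-2\xi)\le3\xi^2$.

The expected gain in one step is therefore at least $\xi(G-\epsilon/2)/K$. After $t$ steps,
$$\mathbb E\,G\le\epsilon/2+e^{-\xi t/K}\log N,$$
which gives the stated bound. ∎

**Proof of Theorem 5.** *(a) Existence.* We use Negishi's method [25]. For $\lambda$ in the unit simplex and an allocation $y$, put $g_n=\sum_i\omega_{n,i}p_i-\lambda_nx_n$. Map $(\lambda,y)$ to the set of pairs $(\lambda',y')$ with
$$\lambda'_n=\frac{\lambda_n+g_n^+}{1+\sum_mg_m^+},\qquad y'_i\in Y_i(b_i).$$
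Kakutani's theorem gives a fixed point. There $\sum_ng_n=0$ and $g_n^+=\lambda_n\sum_mg^+_m$.

If $\sum_mg_m^+>0$, then $g_n>0$ whenever $\lambda_n>0$. Also $g_n\ge0$ whenever $\lambda_n=0$, which contradicts $\sum_ng_n=0$. Hence $g=0$. Some price is positive and all $\omega_{n,i}>0$, so $\lambda>0$.

*Properties.* A competitive allocation maximizes $\lambda\cdot x$, so it is PO. SI follows from $p_i\ge\lambda_n\gamma_{n,i}$.

Let user $n$ lie. As in Theorem 1 we may take $\theta=1$. We may also scale $\lambda'$ so that $\lambda'_n=\lambda_n$. Put
$$S=\{m\ne n:\lambda'_m\le\lambda_m\},\qquad\alpha_i=\sum_{m\in S}\omega_{m,i}\in[0,1],\qquad L_i=\{m:b'_{m,i}\le b_{m,i}\}.$$
The set $L_i$ contains $S$. It contains $n$ exactly when $\gamma'_{n,i}\le\gamma_{n,i}$, and its other members bid zero. By (4),
$$\sum_i\sum_{m\in L_i}b'_{m,i}y'_{m,i}=\lambda_nu_n+\sum_i\alpha_ip'_i,\qquad\sum_i\sum_{m\in L_i}b_{m,i}y_{m,i}\le\lambda_nx_n+\sum_i\alpha_ip_i.$$
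With $D_i=\sum_{m\in L_i}(b'_{m,i}y'_{m,i}-b_{m,i}y_{m,i})$, this gives
$$\lambda_n(u_n-x_n)\le\sum_i\big[D_i-\alpha_i(p_i'-p_i)\big].$$
The first inequality of Lemma 1 gives $D_i\le0$. The second gives
$$p'_i-p_i-D_i=\sum_{m\notin L_i}(b'_{m,i}y'_{m,i}-b_{m,i}y_{m,i})\ge0.$$
So $D_i\le\min\{0,\,p'_i-p_i\}\le\alpha_i(p_i'-p_i)$, and $u_n\le x_n$.

*(b)* Take a competitive allocation with task counts $x^*$, and scale its prices to sum to one. As in Theorem 3, Lemma 2 applies with $\sigma=0$ and gives $x\ge x^*$. Since $x^*$ maximizes $\lambda\cdot x$, we have $x=x^*$, and the mechanism's allocation satisfies (4) with the same $\lambda$.

*(c)* Take positive ownership matrices $\omega^k\to\omega$, and for each a mechanism from (a). The space of mechanisms is compact in the product topology, so this sequence has a cluster point. SP is a family of closed linear conditions on a mechanism's outputs. At each profile, the PO allocations form a finite union of faces of the polytope $\prod_iQ_i$, which is a closed set. The cluster point is therefore SP and PO. It provides SI for $\omega$ because $\omega^k\to\omega$. ∎
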